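# On Joint Throughput and Electrostatic Capacity of Cluster-Heads in Transmit-Only Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider transmit-only sensors that generate a homogeneous Poisson rain of packets of equal duration. A cluster-head admits the packets emitted within unit distance from it, and stays locked to each packet it picks up until that packet ends. Cluster-heads do not coordinate, so several of them may lock to the same packet. We ask how many *different* packets a given set of cluster-heads picks up.

We show that, for every finite configuration and every load $\rho$, the answer is a potential-theoretic capacity, up to absolute constant factors. For a configuration of diameter at most 1, the number of packets picked up per packet duration is comparable to $\rho$ times the electrostatic capacity of the union of balls of radius $1/(1+\rho)$ around the cluster-heads. On a fixed segment, the best that any number of cluster-heads can achieve is of order $\rho/\log\rho$ as $\rho\to\infty$, and we determine the constant within a factor of 4. Randomized admission restores the order $\rho$. The upper bounds also hold for correctly decoded packets. The lower bounds hold for them after multiplication by the square of the decoding probability of a single cluster-head.

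## I. Introduction

In this paper we study the *joint performance of several cluster-heads* in the transmit-only sensor network analyzed by Błaszczyszyn and Radunović [1]. In that network sensors send packets blindly. A cluster-head that synchronizes to a packet is unavailable until the end of it, and so behaves as an Erlang loss system.

The analysis of [1] concerns one cluster-head. When dimensioning a whole network, its authors observe that a packet missed by one cluster-head may be captured by another, and they leave this gain out of the calculation. Our question is *how large this gain is, and how it depends on the positions of the cluster-heads*.

The difficulty is that common traffic synchronizes the receivers. Two cluster-heads that lock to the same packet become idle at the same instant, and then tend to take the same packet again. They separate when a packet is admissible for only one of them, but they later meet again.

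We show that the net effect obeys a law of electrostatics. Take the admission radius as the unit of length, and let $\rho$ be the mean number of packets emitted in one admission disc during one packet duration. Let $K$ be a finite set of cluster-heads of diameter at most 1, and let $K^\varepsilon\subset\mathbb R^3$ be the union of the balls of radius $\varepsilon=1/(1+\rho)$ centered at its points. Then the mean number $U(K)$ of different packets picked up per packet duration satisfies

$$U(K)\asymp \rho\,\operatorname{cap}(K^\varepsilon),$$

where $\operatorname{cap}$ is the Newtonian capacity. Throughout, $\asymp$ means that the ratio lies between two positive absolute constants. Theorem 3.3 also gives a version for sets of any diameter.

Three consequences follow.

- At high load, the throughput that can be installed in a small square is proportional to its side, and not to its area.
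- A compact site can pick up a non-vanishing fraction of a growing traffic if and only if it has positive capacity. A road or a fence cannot, however many cluster-heads it carries.
- On such a site, letting each cluster-head ignore half of the packets at random improves the attainable pick-up rate by a factor that tends to infinity with the load.

The main tool is an inequality for any number of equally loaded loss systems with common arrivals (Proposition A.2). It uses no geometry, and applies equally to counters with a common fixed dead time.

*Related work.* The case of two receivers is classical in another language. Cox and Isham [2] solved the model of two counters with dead time fed by partly common Poisson events. Proposition A.1 is the symmetric case of their model, and we include a proof only for completeness. We know of no earlier two-sided estimate for arbitrary sets of such receivers.

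Reception by many base stations is analyzed in [3] for slotted Aloha, where locking plays no role, and in [4] for LoRa. Several demodulators inside one gateway are considered in [5]. The simulation study [6] notes that base stations at the same place receive the same packets.

Estimating a hitting probability by a capacity is a classical idea; see Lyons [7] for percolation on trees and Benjamini, Pemantle and Peres [8] for Markov chains. Our lower bound is the usual second moment argument of that theory, and the dyadic estimate of energy is also standard [9]. The upper bounds of [7], [8] rest on independence or on a Markov property. We have no such spatial property for the set of idle cluster-heads, and use Propositions A.2 and A.4 instead.

Section II states the system assumptions. Section III presents the capacity law and its consequences, and Section IV evaluates some of the formulas. Section V concludes. The underlying results on loss systems are proved in the Appendix.

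## II. System assumptions

### A. Events and traffic

We use the Poisson rain model of [1]. The locations and starting times of packets form a Poisson process on $\mathbb R^2\times\mathbb R$ with constant intensity $\lambda>0$. All packets have the same duration, which is our unit of time. Propagation delays are neglected.

### B. Synchronization and decoding

All cluster-heads apply the same *admission policy* $d:\mathbb R^2\to[0,1]$, with $0<\int d<\infty$. A packet emitted at $z$ is *admissible* for the cluster-head at $x$ with probability $d(z-x)$, independently over packets and cluster-heads. An idle cluster-head *picks up* the first admissible packet that starts, and is then busy for one unit of time. Denote

$$\rho=\lambda\int d(z)\,\mathrm dz,\qquad \varepsilon=\frac1{1+\rho},\qquad \theta=\rho\varepsilon .$$

We call $\rho$ the *load*. By Erlang's formula, a cluster-head is idle with probability $\varepsilon$ and picks up packets at rate $\theta$.

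Our main case is the *disc policy* $d(z)=\mathbf 1(|z|\le1)$, for which $\rho=\lambda\pi$. For homogeneous sensors and a received power that decreases with distance, the naive policy of [1] is of this form. So are the policies shown there to maximize the bounds on the total throughput. We write $D_x$ for the unit disc centered at $x$.

### C. Reception

A packet that has been picked up is *correctly received* if it passes the SINR test of [1]. We use only two features of this test. Its outcome does not change the time for which the cluster-head is busy. Also, by homogeneity, all cluster-heads correctly receive the same fraction $q$ of the packets they pick up. For Rayleigh fading, $q=\int d\,p_{rec}/\int d$, with $p_{rec}$ calculated in [1].

### D. Cluster-head placement

The cluster-heads occupy an arbitrary finite non-empty set $K\subset\mathbb R^2$. A time interval of length 1 in which no admissible packet starts leaves all of them idle. Such intervals occur arbitrarily far in the past, so the rain determines a unique stationary evolution. We denote by $I\subset K$ the set of cluster-heads that are idle at time 0.

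### E. Performance metrics

Our principal metric is the *joint throughput* $U(K)$. It is the mean number of packets per unit of time picked up by at least one cluster-head of $K$. We define $U_{rec}(K)\le U(K)$ in the same way for correct receptions. For a compact site $F\subset\mathbb R^2$, let $U^*(F)$ be the supremum of $U(K)$ over finite $K\subset F$. Finally, let

$$f(J)=\mathbf P\{I\cap J\ne\emptyset\},\qquad J\subset K.$$

A cluster-head is not influenced by the presence of the others. Hence $U$ and $f$ are monotone, subadditive and translation invariant set functions.

## III. Analysis

### A. Overlap between cluster-heads

Let $b(x,y)$ be the rate of packets admissible for $x$ but not for $y$. Thus $b(x,x)=0$, and for $x\neq y$

$$b(x,y)=\lambda\int d(z-x)\bigl(1-d(z-y)\bigr)\,\mathrm dz .$$

Packets admissible for both arrive at rate $\rho-b(x,y)$. By Proposition A.1 they find both cluster-heads idle with probability $\varepsilon/(1+b(x,y))$. This gives the following result.

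**Proposition 3.1** (cf. [2]). *The rate of packets picked up by both $x$ and $y$ is $\theta k(x,y)$, where*

$$k(x,y)=\frac{1-b(x,y)/\rho}{1+b(x,y)} .$$

We define the *effective number of cluster-heads* as the capacity of $K$ for this kernel,

$$N(K)=\max_{w\ge0,\;w\neq0}\frac{\bigl(\sum_{x\in K}w_x\bigr)^2}{\sum_{x,y\in K}w_xw_y\,k(x,y)} .\tag{3.1}$$

It depends only on pairs of cluster-heads, and lies between 1 and $|K|$.

**Proposition 3.2.** *For any policy, $U(K)\ge\theta N(K)$ and $U_{rec}(K)\ge q^2\theta N(K)$.*

*Proof.* Fix $w$. For each packet, let $Y$ be the sum of $w_x$ over the cluster-heads that pick it up, and let $Y'\le Y$ be the sum over those that receive it correctly. Summing over the packets that start in a unit time interval, we have

$$\mathbf E\sum Y=\theta\sum_x w_x,\qquad \mathbf E\sum Y'=q\theta\sum_x w_x,\qquad \mathbf E\sum Y^2=\theta\sum_{x,y}w_xw_yk(x,y).$$

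The Cauchy–Schwarz inequality gives $(\mathbf E\sum Y)^2\le U(K)\,\mathbf E\sum Y^2$ and $(\mathbf E\sum Y')^2\le U_{rec}(K)\,\mathbf E\sum Y^2$. ∎

### B. The capacity law

For the disc policy, $b(x,y)=\rho\beta(r)$, where $r=|x-y|$ and

$$\beta(r)=\frac{|D_x\setminus D_y|}{\pi}=\frac2\pi\int_0^{\min(r,2)}\sqrt{1-t^2/4}\,\mathrm dt .\tag{3.2}$$

In particular $k=0$ for $r\ge2$. By concavity, $r/2\le\beta(r)\le2r/\pi$ on $[0,2]$. Since $1-2/\pi>1/3$, it follows that

$$\frac13\,\frac{\varepsilon}{\varepsilon+r}\le k(x,y)\le 2\,\frac{\varepsilon}{\varepsilon+r}\qquad\text{for } r\le1 .$$

Define $c_\varepsilon(K)$ by (3.1) with $k$ replaced by $1/(\varepsilon+|x-y|)$. Then

$$\tfrac12\rho\, c_\varepsilon(K)\le\theta N(K)\le3\rho\, c_\varepsilon(K)\qquad\text{if }\operatorname{diam}K\le1 .\tag{3.3}$$

Recall that the Newtonian capacity $\operatorname{cap}(F)$ of a compact set $F\subset\mathbb R^3$ is the reciprocal of the infimum of $\iint|z-z'|^{-1}\mu(\mathrm dz)\mu(\mathrm dz')$ over probability measures $\mu$ on $F$. We view the plane as a subset of $\mathbb R^3$.

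**Theorem 3.3.** *There is an absolute constant $C$ such that, under the disc policy, for every $\rho>0$ and every finite $K$,*

$$\theta N(K)\le U(K)\le C\,\theta N(K).$$

*If $\operatorname{diam}K\le1$, then $U(K)\asymp\rho\,c_\varepsilon(K)\asymp\rho\operatorname{cap}(K^\varepsilon)$.*

*Proof.* The lower bound is Proposition 3.2. For the upper bound, suppose first that $K$ lies in a half-open square of diameter 1. Corollary A.3(i), Proposition A.4 and (3.3) give

$$U(K)\le4\rho f(K)\le26000\,\rho\,c_\varepsilon(K)\le52000\,\theta N(K).$$

For general $K$, tile the plane with such squares $Q$, and color them with 16 colors according to their two indices modulo 4. Different squares of one color are at distance at least $3/\sqrt2>2$, so $k$ vanishes between them.

In each square that meets $K$, scale the optimal weights so that both sums in (3.1) equal $N(K\cap Q)$. Adding these weights over the squares of one color shows that $N(K)\ge\sum N(K\cap Q)$, where the sum is over that color. By subadditivity of $U$, the upper bound holds with $C=16\cdot52000$.

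In view of (3.3), it remains to compare $c_\varepsilon(K)$ with $\operatorname{cap}(K^\varepsilon)$. Spread each weight $w_x$ uniformly over the sphere of radius $\varepsilon$ around $x$. By Newton's theorem, two such unit charges have mutual energy at most $\min(1/\varepsilon,1/r)\le2/(\varepsilon+r)$. Hence $\operatorname{cap}(K^\varepsilon)\ge c_\varepsilon(K)/2$.

Conversely, move any measure on $K^\varepsilon$ to the nearest points of $K$. Points $z,z'$ that are moved to $x,y$ satisfy $|z-z'|\le2(\varepsilon+|x-y|)$. Hence $\operatorname{cap}(K^\varepsilon)\le2c_\varepsilon(K)$. ∎

**Example 3.4.** Let $K$ be an $m\times m$ grid, $m\ge2$, spanning a square of side $\ell\le1/2$. The diagonal terms alone give $c_\varepsilon(K)\le m^2\varepsilon$, and clearly $\varepsilon\le c_\varepsilon(K)\le\varepsilon+\sqrt2\,\ell$. Equal weights give $1/c_\varepsilon(K)\le1/(m^2\varepsilon)+8/\ell$. Under the disc policy we thus have

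$$U(K)\asymp\theta\min(m^2,\,1+\rho\ell).$$

The site saturates at a number of cluster-heads of order $1+\rho\ell$.

**Corollary 3.5.** *Consider the disc policy and a non-empty compact set $F\subset\mathbb R^2$, and let $\rho\to\infty$. If $\operatorname{cap}(F)=0$, then $U^*(F)/\rho\to0$. If $\operatorname{cap}(F)>0$, then $\liminf U^*(F)/\rho>0$.*

*Proof.* Write $F$ as a finite union of compact sets of diameter at most 1. It has positive capacity if and only if one of them does, and $U^*$ is monotone and subadditive. We may therefore assume $\operatorname{diam}F\le1$.

Let $e_\varepsilon$ be the minimum of $\iint(\varepsilon+|x-y|)^{-1}\mu(\mathrm dx)\mu(\mathrm dy)$ over probability measures on $F$. This kernel is continuous and finitely supported measures are weakly dense, so Theorem 3.3 gives $U^*(F)\asymp\rho/e_\varepsilon$.

As $\varepsilon\downarrow0$, $e_\varepsilon$ increases to a limit $e\le1/\operatorname{cap}(F)$. A weak limit point of the minimizers has energy at most $e$ for each fixed $\varepsilon>0$. By monotone convergence this also holds for $\varepsilon=0$. Thus $e=1/\operatorname{cap}(F)$. ∎

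*Remark:* Compact sets of finite length have zero capacity, and those of Hausdorff dimension greater than 1 have positive capacity [10, Ch. 8].

### C. Cluster-heads along a line

A segment is the critical case, and for it we can give good constants.

**Proposition 3.6.** *Consider the disc policy and a segment $F$ of length $\ell>0$. Put $a=2\rho\ell/\pi$, and let $y\ge1$ solve $y\log y=4(1+\rho)\ell/\pi$. Then*

$$\frac{\theta a^2}{2\bigl((1+a)\log(1+a)-a\bigr)}\le U^*(F)\le\theta\Bigl(1+\frac{2\ell}\pi\Bigr)y .\tag{3.4}$$

*For fixed $\ell$ and $\rho\to\infty$,*

$$\Bigl(\frac1\pi-o(1)\Bigr)\frac{\ell\rho}{\log\rho}\le U^*(F)\le\Bigl(\frac4\pi+o(1)\Bigr)\frac{\ell\rho}{\log\rho}.\tag{3.5}$$

*Proof.* We begin with the upper bound. Identify the line with $\mathbb R$, and let $\varphi(t)\geq\varepsilon$ be the supremum of $f(J)$ over finite $J\subset[0,t]$. For such a set $J$, the diameter of $I\cap J$ is the measure of the set of $s\in[0,t]$ for which $I$ meets both $J\cap[0,s]$ and $J\cap(s,t]$. By inclusion–exclusion, this event has probability at most $\varphi(s)+\varphi(t-s)-f(J)$. Hence

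$$\mathbf E\operatorname{diam}(I\cap J)\le2\int_0^t\varphi(s)\,\mathrm ds-tf(J).$$

Insert this in Corollary A.3(ii) and take the supremum over $J$. With $c=8/\pi$, we get

$$\varphi(t)^2+ct\,\varphi(t)\le\varepsilon^2+2c\int_0^t\varphi(s)\,\mathrm ds .\tag{3.6}$$

Define $\psi(t)\ge\varepsilon$ by $\psi\log(\psi/\varepsilon)=ct/2$. Then $\psi(0)=\varepsilon$ and $(2\psi+ct)\psi'=c\psi$, so $\psi$ satisfies (3.6) with equality. Subtracting the two relations and using $\varphi+\psi+ct\ge2\varepsilon$, we obtain

$$(\varphi-\psi)_+(t)\le\frac c\varepsilon\int_0^t(\varphi-\psi)_+(s)\,\mathrm ds .$$

By Gronwall's lemma, $\varphi(\ell)\le\psi(\ell)=\varepsilon y$. The upper bound in (3.4) now follows from the bound on $U$ in Corollary A.3(ii).

For the lower bound, let $r\le2$ and $s=2r/\pi$. By (3.2),

$$\beta(r)\ge s(1-r^2/12)\ge s/(1+s),$$

where the second inequality holds because $r(\pi+2r)\le24$. Hence $k\le1/(1+2\rho r/\pi)$ for all $r$. Take equal weights on $m$ equally spaced points of $F$ and let $m\to\infty$. Proposition 3.2 gives

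$$\frac\theta{U^*(F)}\le\frac2{\ell^2}\int_0^\ell\frac{(\ell-r)\,\mathrm dr}{1+2\rho r/\pi}=\frac{2\bigl((1+a)\log(1+a)-a\bigr)}{a^2}.$$

This proves (3.4) and the lower bound in (3.5). Finally, $y\sim4\ell\rho/(\pi\log\rho)$. To remove the factor $1+2\ell/\pi$, cut $F$ into $M$ equal segments, apply (3.4) to each, and let first $\rho$ and then $M$ tend to infinity. ∎

### D. Randomizing the admission

**Proposition 3.7.** *For a policy $d$ with load $\rho$, let $\eta=\int d(1-d)/\int d$. Any set $K$ of $m$ cluster-heads satisfies*

$$U(K)\ge\theta N(K)\ge\frac{\eta\rho\,m}{(1-\eta)m+\eta(1+\rho)} .$$

*Proof.* For $x\ne y$, the Cauchy–Schwarz inequality gives $b(x,y)\ge\lambda\int(d-d^2)=\eta\rho$. Thus $k(x,y)\le(1-\eta)/(1+\eta\rho)$. Take equal weights in (3.1) and use $\theta(1+\eta\rho)\ge\eta\rho$. ∎

**Example 3.8.** Let each cluster-head admit the packets from its disc according to a fair coin. Then $\eta=1/2$ and the load is $\lambda\pi/2$. Any $m\ge1+\lambda\pi/2$ cluster-heads achieve $U\ge\lambda\pi/4$, wherever they are placed. On a fixed segment, the disc policy achieves only $O(\lambda/\log\lambda)$.

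## IV. Numerical results

The following values are evaluations of the formulas above.

*Two cluster-heads.* Consider the disc policy and two cluster-heads at distance 0.1. The fraction of the pick-ups of one that are duplicated by the other is $k\approx0.57$ for $\rho=10$, and $k\approx0.13$ for $\rho=100$. Treating their availabilities as independent would give $(1-\beta)\varepsilon\approx0.085$ and $0.009$, respectively.

*A segment.* The table shows the bounds (3.4) for $\ell=1/2$, rounded outwards. The last column is the bound of Proposition 3.7 for the fair coin, with the same $\lambda$ and $m\to\infty$.

| $\lambda\pi$ | Disc policy, lower bound | Disc policy, upper bound | Fair coin, lower bound |
|---|---|---|---|
| 10 | 1.6 | 5.6 | 5 |
| 100 | 6.0 | 27.6 | 50 |
| 1000 | 33 | 173 | 500 |

## V. Implementation issues and concluding remarks

Under the disc policy, the joint throughput of any finite set of cluster-heads is determined, up to an absolute constant, by their pairwise distances through (3.1). Placing cluster-heads is therefore, in order of magnitude, a problem of minimizing an energy. If the available site is small or thin, independent random admission removes the limitation and needs no communication.

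The high-load statements concern pick-ups. The upper bounds apply to correct receptions without change. The lower bounds lose the factor $q^2$, so they are informative only when the spreading gain keeps $q$ away from zero. Our upper bounds also assume that admission depends on location, or on mean received power. They do not cover admission based on independently faded power.

The constant in Theorem 3.3 is large and we have not tried to optimize it. We have not determined whether $U^*(F)\log\rho/\rho$ converges for a segment.

## Appendix: Mathematical modeling

### A. Erlang's loss systems with common arrivals

Let $K$ be a finite set of servers. For each non-empty $A\subset K$, packets admissible for exactly the servers of $A$ arrive as a Poisson process of rate $\nu(A)$, and these processes are independent. A server that picks up a packet at time $T$ is busy on $[T,T+1)$. We assume equal loads: $\sum_{A\ni x}\nu(A)=\rho$ for all $x$. The model of Section II is a special case.

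We use the Campbell–Mecke formula [11, Ch. 4] in the following form. Let $G(t,A)\ge0$ be determined by the arrivals strictly before time $t$. Then the sum of $G$ over all arrivals has mean $\int\sum_A\nu(A)\,\mathbf E\,G(t,A)\,\mathrm dt$.

**Proposition A.1** (cf. [2]). *Let $b$ be the rate of packets admissible for $x$ but not for $y$. Then*

$$\mathbf P\{x,y\in I\}=\frac1{(1+\rho)(1+b)} .$$

*Proof.* By the equality of loads, $b$ is also the rate of packets admissible for $y$ but not for $x$. The two residual busy times form a Markov process on $[0,1]^2$, where 0 means idle. Its positive coordinates decrease at unit speed.

Consider the measure with a unit atom at the origin, density $\rho-b$ along the diagonal $\{(r,r)\}$ with respect to $\mathrm dr$, density $b$ along each axis, and planar density $\rho b$. All its flows balance:

- The atom loses mass at rate $\rho+b$, and gains $(\rho-b)+2b$ from the diagonal and the axes.
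- The atom feeds the far ends of the diagonal and of the two axes at rates $\rho-b$, $b$ and $b$, which equal their densities.
- Each axis loses density at rate $\rho b$ through pick-ups by the idle server, and gains it at rate $\rho b$ from the interior.
- The mass lost by an axis enters the square through the opposite side, at rate $\rho b$ per unit length.

So in time $h$ the measure changes by $O(h^2)$ in total variation. Transition kernels do not increase this norm, hence the measure is invariant. The invariant probability is unique, because a unit interval without arrivals sends every state to the origin. The total mass is $1+(\rho-b)+2b+\rho b=(1+\rho)(1+b)$. ∎

For a non-empty $S\subset K$, denote

$$h^+(S)=\sum_{A\cap S\ne\emptyset}\nu(A),\qquad h^-(S)=\sum_{A\supset S}\nu(A),$$

so that $h^-(S)\le\rho\le h^+(S)$. Put $h^\pm(\emptyset)=0$. By the Campbell–Mecke formula, $U(J)=\mathbf E\,h^+(I\cap J)$. Similarly,

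$$\sigma(J)=\mathbf E\bigl[h^+(I\cap J)-h^-(I\cap J)\bigr]$$

is the rate of packets that are picked up by some, but not all, of the idle servers of $J$. The main result of this section says that a group can be much more available than a single server only if such splitting is frequent.

**Proposition A.2.** *For every non-empty $J\subset K$,*

$$f(J)^2\le\varepsilon^2+\frac{2\sigma(J)}\rho .$$

*Proof.* Let $S_t$ be the set of idle servers of $J$ at time $t$. Call a *pick-up* an epoch at which some server of $J$ picks up a packet, and a *release* an epoch one time unit after a pick-up. Almost surely no arrival coincides with a release. For $0\le L\le1$, define

$$P(L)=\mathbf P\{\text{there is a pick-up in }(0,L]\},$$
$$V(L)=\mathbf P\{S_t\ne\emptyset\text{ for some }t\in[0,L]\},$$

and the events

$$F_L=\{S_0\ne\emptyset,\ \text{no pick-up in }(-L,0]\},$$
$$G_L=\{S_0\ne\emptyset,\ \text{no release in }(0,L]\}.$$

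We first show that $F_L$ and $G_L$ have the same probability. A pick-up in $(0,L]$ implies the event defining $V(L)$. If there is no pick-up, then $S_t$ is non-decreasing on $[0,L]$, and that event reduces to $S_L\ne\emptyset$. By stationarity, $V(L)=P(L)+\mathbf P(F_L)$.

A release in $(0,L]$ also implies the event defining $V(L)$. It has probability $P(L)$, since releases are shifted pick-ups. If there is no release, then $S_t$ is non-increasing, and the event reduces to $S_0\ne\emptyset$. Therefore

$$u(L):=V(L)-P(L)=\mathbf P(F_L)=\mathbf P(G_L).\tag{A.1}$$

Next we calculate $P$ and $V$. Counting the first pick-up in $(0,L]$ gives

$$P(L)=\int_0^L\mathbf E\bigl[h^+(S_0);F_t\bigr]\,\mathrm dt .\tag{A.2}$$

The event defining $V(L)$ occurs in one of two disjoint ways. The first is $S_L\ne\emptyset$. The second is that some arrival at a time $t\in(0,L]$ takes all of $S_{t-}\ne\emptyset$, and there is no release in $(t,L]$. There is at most one such arrival. Since $L\le1$, the releases in $(t,L]$ are determined by the arrivals up to time 0, so the Campbell–Mecke formula applies. Using stationarity and replacing $t$ by $L-t$, we get

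$$V(L)=f(J)+\int_0^L\mathbf E\bigl[h^-(S_0);G_t\bigr]\,\mathrm dt .\tag{A.3}$$

Thus $u$ is absolutely continuous. By (A.1)–(A.3), for almost every $L$ we have $P'(L)\ge\rho\,u(L)$ and

$$-u'(L)=\mathbf E\bigl[h^+(S_0)-\rho;F_L\bigr]+\mathbf E\bigl[\rho-h^-(S_0);G_L\bigr]\le\sigma(J).$$

The last step holds because both integrands are non-negative on $\{S_0\ne\emptyset\}$, which contains $F_L$ and $G_L$. Hence

$$-(u^2)'\le2\sigma(J)\,u\le\frac{2\sigma(J)}{\rho}P' .$$

Integrating over $[0,1]$ gives $u(0)^2\le u(1)^2+2\sigma(J)/\rho$. We have $u(0)=f(J)$. On $F_1$ all servers of $J$ are idle, so $u(1)\le\varepsilon$. ∎

### B. Cluster-heads on the plane

We return to the planar model, with the convention $\operatorname{diam}\emptyset=0$.

**Corollary A.3.** *Consider the disc policy and a finite non-empty set $J$.*

*(i) If $\operatorname{diam}J\le1$, then $U(J)\le4\rho f(J)$ and*

$$f(J)^2\le\varepsilon^2+8\,\mathbf E\operatorname{diam}(I\cap J).\tag{A.4}$$

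*(ii) If $J$ lies on a segment of length $\ell$, then $U(J)\le\rho(1+2\ell/\pi)f(J)$, and (A.4) holds with $8/\pi$ in place of 8.*

*Proof.* For a non-empty $S\subset J$ of diameter $\delta$, we have $h^+(S)=\lambda|\bigcup_{x\in S}D_x|$ and $h^-(S)=\lambda|\bigcap_{x\in S}D_x|$.

In case (i), the union lies in a disc of radius $1+\delta$ and the intersection contains a disc of radius $1-\delta$. So $h^+\le4\rho$ and $h^+-h^-\le4\rho\delta$.

In case (ii), let $x,y$ be the extreme points of $S$. The union lies in the convex hull of $D_x\cup D_y$, which has area $\pi+2\delta$. The intersection is $D_x\cap D_y$, which has area at least $\pi-2\delta$. So $h^+\le\rho(1+2\ell/\pi)$ and $h^+-h^-\le4\rho\delta/\pi$.

Both claims follow from $U(J)=\mathbf E\,h^+(I\cap J)$ and Proposition A.2. ∎

It remains to combine the inequalities (A.4) over all scales.

**Proposition A.4.** *Let $K$ be a finite subset of a half-open square $Q_0$ of diameter 1. Let $I$ be a random subset of $K$ that contains each point with probability $\varepsilon\in(0,1]$ and satisfies (A.4) for all non-empty $J\subset K$. Then $f(K)\le6500\,c_\varepsilon(K)$.*

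*Proof.* We construct weights of total mass $f(K)$ and energy at most $6500f(K)$.

Let $\mathcal Q_j$ be the family of half-open dyadic subsquares of $Q_0$ that have diameter $2^{-j}$ and meet $K$. For $Q\in\mathcal Q_j$, sums over $Q'$ run over its children in $\mathcal Q_{j+1}$. Write

$$f(Q)=f(K\cap Q),\qquad m(Q)=\sum_{Q'}f(Q'),$$
$$s(Q)=m(Q)-f(Q),\qquad e(Q)=2^j\,\mathbf E\operatorname{diam}(I\cap Q).$$

Then $\varepsilon\le f(Q)\le m(Q)\le4f(Q)$ and $e(Q)\le f(Q)$. Define

$$v(Q_0)=1,\qquad v(Q')=v(Q)\frac{f(Q)}{m(Q)},\qquad w(Q)=v(Q)f(Q).$$

We have $\sum_{Q'}w(Q')=w(Q)$, and for large $j$ each square contains a single point of $K$. So $w$ is a measure on $K$ of total mass $f(K)$.

*Step 1.* For every $Q$,

$$v(Q)^2f(Q)-\sum_{Q'}v(Q')^2f(Q')=v(Q)^2s(Q)\frac{f(Q)}{m(Q)}\ge\tfrac14v(Q)^2s(Q).$$

These differences telescope. Summing over the squares of all levels, we obtain

$$\sum_Qv(Q)^2s(Q)\le4f(K),\qquad\text{and}\qquad\sum_{Q\in\mathcal Q_j}v(Q)^2f(Q)\le f(K)\ \text{ for each }j.\tag{A.5}$$

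*Step 2.* Let $Z$ be the number of children of $Q\in\mathcal Q_j$ that meet $I$. Then $\mathbf E(Z-1)_+=s(Q)$, and

$$\operatorname{diam}(I\cap Q)\le2^{-j}(Z-1)_++\sum_{Q'}\operatorname{diam}(I\cap Q').$$

Hence $e(Q)\le s(Q)+\frac12\sum_{Q'}e(Q')$. Since $\sum_{Q'}e(Q')\le m(Q)$, we also have

$$\sum_{Q'}\bigl(v(Q)^2-v(Q')^2\bigr)e(Q')\le v(Q)^2\,\frac{m(Q)^2-f(Q)^2}{m(Q)}\le2v(Q)^2s(Q).$$

Together these inequalities give

$$v(Q)^2e(Q)\le2v(Q)^2s(Q)+\tfrac12\sum_{Q'}v(Q')^2e(Q').$$

Sum this over all $Q$. The sums are finite, because $e$ vanishes on squares containing a single point. By (A.5),

$$\sum_Qv(Q)^2e(Q)\le16f(K).\tag{A.6}$$

*Step 3.* Multiply (A.4) for $J=K\cap Q$ by $v(Q)^2$, and sum over $Q\in\mathcal Q_j$. Using $\varepsilon\le f(Q)$ and (A.5), we get

$$\sum_{Q\in\mathcal Q_j}w(Q)^2\le\varepsilon f(K)+8\cdot2^{-j}\sum_{Q\in\mathcal Q_j}v(Q)^2e(Q).\tag{A.7}$$

*Step 4.* Let $n\ge0$ be the largest integer with $2^{-n}\ge\varepsilon$. For $0\le r\le1$,

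$$\frac1{\varepsilon+r}\le\sum_{j=0}^n2^{j+1}\,\mathbf 1(r\le2^{-j}).$$

Two points at distance at most $2^{-j}$ lie in squares of $\mathcal Q_j$ whose indices differ by at most 2 in each coordinate. Each square has at most 25 such neighbors, itself included. So these pairs of points have $w\otimes w$-mass at most $25\sum_{Q\in\mathcal Q_j}w(Q)^2$. By (A.7) and (A.6),

$$\sum_{x,y\in K}\frac{w_xw_y}{\varepsilon+|x-y|}\le50\sum_{j=0}^n2^j\sum_{Q\in\mathcal Q_j}w(Q)^2\le50\bigl(2^{n+1}\varepsilon+128\bigr)f(K)\le6500f(K).$$

Therefore $c_\varepsilon(K)\ge f(K)/6500$. ∎
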